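# How deep can an identifiable structured linear network be? A one-third law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep structured linear network is a product $M_1(h_1)\cdots M_K(h_K)$ of size $m\times n$, in which each factor depends linearly on $S\ge2$ parameters. We assume that the parameters are unconstrained and that all hidden layers have the same width $w\ge\max(m,n)$. We give an explicit arithmetic condition on $(m,w,n,K,S)$ that is necessary and sufficient for almost every choice of the maps $M_k$, real or complex, to allow stable recovery of all parameter values up to rescaling. When the condition fails, no complex choice allows it.

For $m=n=w\to\infty$ and $S=o(n^2)$, the threshold is $K(S-1)\sim n^2/3$. A generic multilinear map with the same number of outputs reaches $n^2/2$. The loss comes from rank drops in the outer layers. For $m=n$ it disappears when $w\ge 3n/2-1$, and the constant $3/2$ is optimal. When $S$ is at most the Radon–Hurwitz number of $w$, a nonempty open set of real networks also avoids the loss.

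**Key words.** Stable recovery, identifiability, deep linear networks, tensorial lifting, secant varieties, quiver loci.

## 1. Introduction

### 1.1. The aim of the paper

Malgouyres and Landsberg [11] write a structured network as a linear function of a rank one tensor:
$$M_1(h_1)\cdots M_K(h_K)=\mathcal A_M(h_1\otimes\cdots\otimes h_K).$$
They characterize stable recovery by the deep Null Space Property (deep-NSP) of the lifting operator $\mathcal A_M$. They also prove that almost every linear operator of rank at least $2K(S-1)+2$ gives identifiability.

In a deep network of fixed width, however, $\mathcal A_M$ is far from generic. It depends on at most $KSw^2$ coefficients, whereas a general operator depends on $mnS^K$. We therefore ask the question for the network itself: *given the widths, up to which depth do generic layers give stable recovery?* We answer it exactly for networks of constant hidden width without a bottleneck. For square networks the answer has the following form.

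**Informal theorem 1.1 (The one-third law).** *Assume that all factors are $n\times n$.*

- *If $K(S-1)+1\le n^2/3$, almost every real or complex network is stable.*
- *If $K(S-1)\ge n^2/3+3n\sqrt{S-1}+5(S-1)$, no complex network is stable, and a nonempty open set of real networks is not even identifiable.*

Here is the origin of the constant. About $p^2/2$ parameters in the first layers suffice to lower the rank of their product by $p$. About $q^2/2$ parameters do the same at the other end. The remaining layers are then seen through $(n-p)(n-q)$ measurements, so they can carry only half that many parameters. The total
$$\tfrac12\big(p^2+q^2+(n-p)(n-q)\big)$$
is smallest at $p=q=n/3$, where it equals $n^2/3$. We must show that this scenario occurs and that no other scenario occurs earlier.

### 1.2. The considered networks

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The widths are $m_1=m$, $m_2=\dots=m_K=w$ and $m_{K+1}=n$. A *structure* is a tuple $M$ of linear maps $M_k:\mathbb F^S\to\mathbb F^{m_k\times m_{k+1}}$. "Almost every" refers to Lebesgue measure on these tuples.

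Let $\Sigma_r^K\subset(\mathbb F^S)^{\otimes K}$ be the set of tensors of rank at most $r$. We say that $M$ is

- *identifiable* if $\ker\mathcal A_M\cap\Sigma_2^K=\{0\}$;
- *stable* if $\ker\mathcal A_M\cap\overline{\Sigma}{}_2^K=\{0\}$.

The first condition says that the product always determines $h_1\otimes\dots\otimes h_K$, and hence the nonzero factors up to rescaling. By homogeneity and compactness, the second says that for some $C$ and all $h,h'$,
$$\|h_1\otimes\dots\otimes h_K-h'_1\otimes\dots\otimes h'_K\|\le C\,\|M_1(h_1)\cdots M_K(h_K)-M_1(h'_1)\cdots M_K(h'_K)\|.$$
For the same reason it is equivalent to the deep-NSP of [11] for the unconstrained model. Stability is an open condition on $M$. We do not estimate $C$.

### 1.3. Bibliography

**Generic measurements.** For $K=2$, Kech and Krahmer [9] prove that $4S-4$ complex measurements are necessary and generically sufficient. They also show that several structured families, including convolution on generic subspaces, attain this bound. Generic measurements of algebraic varieties are studied in [2]. Measurements drawn independently from a variety are studied in [7], for a fixed signal. The entries of a matrix product are not independent measurements, and we find that they need not attain the generic bound.

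**Particular structures.** Identifiability at arbitrary depth is known for convolutions with scattered supports [11] and for butterfly factorizations [14]. These results do not determine the depth that a given width permits.

**Products of matrices.** We use the orbit classification and lace diagrams of Abeasis and Del Fra [1]. Pepin Lehalleur and Rimányi [12] compute the codimension of the set of tuples whose product has a given rank; see also [10]. The function $c_m$ below is a special case of their quadratic integer program. Our problem concerns pairs of tuples with equal products, drawn from the same linear subspaces and possibly sharing some factors.

**Intersections.** We use a criterion for two subvarieties of a product of projective spaces to meet [4, 5]. The proof of Theorem 5.3(3) adapts the use of disjoint subvarieties in lower bounds for injective morphisms; see [6, 8] for such bounds.

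### 1.4. Organization of the paper

Section 2 defines the arithmetic condition, which is the absence of an *obstruction*. Section 3 recalls known facts. The contributions are:

- sufficiency of the condition (Theorem 4.4);
- necessity of the condition (Theorem 5.3);
- the threshold as a function of the three widths (Theorem 6.1 and Corollary 6.2);
- real networks that exceed the complex threshold (Theorem 6.3).

## 2. Notation and hypotheses

Throughout, $1\le m,n\le w$ and $s=S-1\ge1$. Intervals consist of integers, and $[l]=[1,l]$. Varieties and dimensions are complex unless stated otherwise. Put
$$D_1=s+1,\qquad D_2=4s,\qquad D_l=2ls+2\quad(l\ge3).$$
These numbers satisfy
$$D_l\le 2ls+2,\qquad D_{l+1}\ge D_l+2s.\tag{2.1}$$

For $a\ge1$ and $0\le p\le m$, define
$$c_m(a,p)=(w-m)p+\frac{p^2}{2}+\frac12\min_{e_1+\dots+e_a=p}\ \sum_k e_k^2,\qquad d_m(a,p)=as-c_m(a,p),$$
where the $e_k$ are nonnegative integers. The minimum is attained by the *balanced* sequences, those whose terms differ by at most one. Hence
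$$c_m(a,p+1)-c_m(a,p)=w-m+p+1+\lfloor p/a\rfloor.\tag{2.2}$$
For $a=0$ we allow only $p=0$, and set $c_m(0,0)=d_m(0,0)=0$. Define $c_n$ and $d_n$ in the same way.

**Definition 2.1 (Obstruction).** An *obstruction at depth $K$* is a quadruple $(a,b,p,q)$ of nonnegative integers, with $a+b<K$, $p\le m$ and $q\le n$, such that $d_m(a,p)\ge0$, $d_n(b,q)\ge0$ and
$$(m-p)(n-q)<d_m(a,p)+d_n(b,q)+D_{K-a-b}.\tag{2.3}$$

An obstruction at depth $K$ is also one at every greater depth. The quadruple $(0,0,0,0)$ is an obstruction exactly when $mn<D_K$, which is the usual dimension count.

## 3. Facts on tensors of rank 2 and on products of matrices

### 3.1. Tensors

The cone $\overline\Sigma{}_2^l$ is irreducible of dimension $D_l$ (see [11, Section 4]). For a nonzero $T$ in it, let $I(T)\subset[l]$ be the set of modes whose flattening has rank two. By the normal forms in [3], either $T$ has rank one, or it has one of the following forms, with $I=I(T)$.

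- *Secant type:* $T=x_1\otimes\dots\otimes x_l-y_1\otimes\dots\otimes y_l$, with $|I|\ge2$ and $y_k=x_k$ for $k\notin I$.
- *Tangent type:* $T=\sum_{k\in I}x_1\otimes\dots\otimes y_k\otimes\dots\otimes x_l$, with $|I|\ge3$.

In both cases all $x_k$ are nonzero, and $x_k,y_k$ are independent for $k\in I$.

The tensors with a given $I$ form a set of dimension at most $D_{|I|}+(l-|I|)s$. For the tangent type this bound is smaller by one. By (2.1), their codimensions in $\overline\Sigma{}_2^l$ are at least
$$(l-|I|)s\quad\text{(secant type)},\qquad (l-|I|)s+1\quad\text{(tangent type)}.\tag{3.1}$$

### 3.2. Chains of matrices

A *chain* is a tuple $X=(X_1,\dots,X_N)$ with $X_k\in\mathbb C^{m_k\times m_{k+1}}$. The group $\prod_kGL(m_k)$ acts by changes of basis at the *nodes* $1,\dots,N+1$. Let $\kappa(X)$ be the codimension of the orbit of $X$, and let $X_B=(X_k)_{k\in B}$.

**Proposition 3.1** ([1]; [12, Corollaries 2.9 and 3.5]). *The orbits correspond to the multisets of subintervals of $[N+1]$ that cover each node $k$ exactly $m_k$ times. In suitable bases indexed by these intervals, $X_k$ matches the basis vectors of each interval containing both $k$ and $k+1$, and its other entries vanish. The number $\kappa(X)$ counts the ordered pairs of intervals $([x,y],[x',y'])$ that are linked, meaning that*
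$$x<x'\le y+1\le y'.$$

In particular there are finitely many orbits. They are invariant under rescaling each factor. The projection of an orbit to a set $J$ of factors is the product of the orbits of the $X_B$, where $B$ runs over the maximal intervals of $J$. Indeed, different $B$ involve disjoint sets of nodes.

**Lemma 3.2** (compare [12]). *Let $X_0=[\,I_m\ 0\,]\in\mathbb R^{m\times w}$, and let $e_1,\dots,e_a\ge0$ have sum $p\le m$. Let $\mathcal R(e)$ be the set of chains of $w\times w$ matrices such that*
$$\operatorname{rk}(X_0X_1\cdots X_k)=m-e_1-\dots-e_k\qquad(1\le k\le a).$$
*It is smooth and irreducible, has a real point, and has codimension*
$$\sum_ke_k(w-m+e_1+\dots+e_k)=(w-m)p+\frac{p^2}2+\frac12\sum_ke_k^2\ \ge\ c_m(a,p).$$

*Proof.* Suppose $X_0\cdots X_{k-1}$ has rank $r$, and locally choose a basis of its row space. The condition on $X_k$ is that an $r\times w$ matrix, depending linearly and surjectively on $X_k$, have rank $r-e_k$. This defines a smooth irreducible set of codimension $e_k(w-r+e_k)$. Thus $\mathcal R(e)$ is a tower of locally trivial fibrations with such fibers. Diagonal matrices with entries in $\{0,1\}$ give a real point. ∎

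### 3.3. Intersections

**Proposition 3.3** ([4, 5]). *Let $Z\subset\prod_k\mathbb P^{N_k}$ and $V_k\subset\mathbb P^{N_k}$ be closed and irreducible. Suppose that every coordinate projection $\pi_J$ satisfies $\operatorname{codim}\pi_J(Z)\le\sum_{k\in J}\dim V_k$. Then $Z$ meets $\prod_kV_k$.*

*Proof.* The integers $n_k=\operatorname{codim}V_k$ satisfy $\sum_Jn_k\le\dim\pi_J(Z)$. The right side is a polymatroid rank function [4, Proposition 5.1]. The $n_k$ can therefore be increased, preserving these inequalities, until their sum is $\dim Z$. The corresponding multidegree of $Z$ is positive by [4, Theorem A]. Thus $[Z]\prod H_k^{n_k}\neq0$, where the $H_k$ are the hyperplane classes. The class of $\prod V_k$ is a positive multiple of $\prod H_k^{n_k}$. ∎

## 4. Sufficient condition for stability

In this section we complete $M_1$ with extra rows and $M_K$ with extra columns, so that all factors are $w\times w$. The network becomes
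$$X_0M_1(h_1)\cdots M_K(h_K)X_{K+1},\qquad X_0=[\,I_m\ 0\,],\quad X_{K+1}=[\,I_n\ 0\,]^{\mathsf T}.$$
Forgetting the extra entries is a linear surjection. Statements about almost every structure, or about a nonempty open set of structures, are therefore unaffected.

Let $\mathcal S^l$ be the space of square complex structures of depth $l$. It has a dense Zariski open subset $\mathcal U^l$ on which
$$\kappa\big((M_k(x_k))_{k\in B}\big)\le|B|s\quad\text{for all intervals }B\subset[l]\text{ and all }x_k\ne0.\tag{4.1}$$
Indeed, the pairs $(M,([x_k])_{k\in B})$ leading to an orbit $O$ form a set of dimension $\dim\mathcal S^l+|B|s-\operatorname{codim}O$. This set cannot dominate $\mathcal S^l$ if $\operatorname{codim}O>|B|s$.

In the next three statements, $L\in\mathbb C^{m\times w}$ and $R\in\mathbb C^{w\times n}$ are fixed matrices of ranks $u$ and $v$.

**Lemma 4.1 (Pairs of chains).** *For square chains $X,Y$ of length $l$, put $\Phi=X_1\cdots X_l-Y_1\cdots Y_l$. The set $Z=\{(X,Y):L\Phi R=0\}$ has codimension at least $uv$. Its subset on which one of the $2l$ matrices is singular has codimension at least $uv+1$.*

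*Proof.* Where all matrices are invertible, $(X_1,\dots,X_l,Y_1,\dots,Y_{l-1},\Phi)$ are coordinates. There $Z$ has codimension $uv$.

Consider the map $\Psi=(\Phi,\prod_k\det X_k\det Y_k)$ to $\mathbb C^{w^2+1}$. On $\Psi^{-1}(0)$ the two products are equal and have rank $w-p$ for some $p\ge1$. By Lemma 3.2 with $m=w$, the rank condition has codimension at least $p(p+1)/2$ for each chain. The matrices of rank $w-p$ form a single orbit of dimension $w^2-p^2$, over which the fibers of multiplication are isomorphic. The corresponding part of $\Psi^{-1}(0)$ thus has codimension at least
$$p(p+1)+w^2-p^2\ge w^2+1.$$

The coordinates of $\Psi$ are homogeneous. Its local fiber dimension is therefore invariant under scaling and, by upper semicontinuity, is largest at the origin. So every fiber of $\Psi$ has codimension at least $w^2+1$. The subset in the statement is the preimage under $\Psi$ of a linear space of codimension $uv+1$, which proves the second claim. ∎

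Now let $I\subset[l]$ contain $1$ and $l$. We call the maximal intervals of $[l]\setminus I$ the *gaps* of $I$.

**Lemma 4.2 (Tangent directions).** *For a square chain $X$, the linear map*
$$\Lambda_X:(Y_k)_{k\in I}\longmapsto\sum_{k\in I}X_1\cdots X_{k-1}Y_kX_{k+1}\cdots X_l$$
*has an image of codimension at most $\kappa(X)+\sum_{B\ \mathrm{gap}}\kappa(X_B)$ in $\mathbb C^{w\times w}$.*

*Proof.* All widths are equal, so as many intervals of $X$ end at node $k$ as begin at node $k+1$. We can therefore arrange the intervals into $w$ partitions of $[l+1]$, which we call wires. After changes of basis, every $X_k$ is diagonal with entries in $\{0,1\}$. Let $C_\nu=\{k:(X_k)_{\nu\nu}=0\}$ be the set of cuts of wire $\nu$. Set $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

We first show that
$$\#\{(\nu,\mu):\min C_\nu\le\max C_\mu\}\le\kappa(X).\tag{4.2}$$
Given such a pair, let $[x,y]$ be the interval of wire $\mu$ containing the node $\min C_\nu$. Then $y\le\max C_\mu\le l$. Let $[x',y']$ be the interval of wire $\nu$ containing $y+1$. Since $y+1>\min C_\nu$, we have $x'>\min C_\nu\ge x$, so the two intervals are linked. Distinct pairs of wires give distinct pairs of intervals, and (4.2) follows.

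The $(\nu,\mu)$ entry of $\Lambda_X(Y)$ is the sum of the $(Y_k)_{\nu\mu}$ over those $k\in I$ with $\max C_\mu\le k\le\min C_\nu$. The codimension of the image is the number of pairs for which there is no such $k$. For these pairs both sets of cuts are nonempty, because $1,l\in I$.

The pairs with $\min C_\nu<\max C_\mu$ number at most $\kappa(X)$, by (4.2). For each remaining pair, the nonempty interval $[\max C_\mu,\min C_\nu]$ lies in a gap $B$. Then $\min(C_\mu\cap B)\le\max(C_\nu\cap B)$. By (4.2) applied to $X_B$, each gap $B$ accounts for at most $\kappa(X_B)$ pairs. ∎

For $l\ge2$, let $\mathcal T^l$ be the open subset of $\overline\Sigma{}_2^l$ where $1,l\in I(T)$. Call $(M,T)\in\mathcal S^l\times\mathcal T^l$ *regular* if $T$ has secant type, $I(T)=[l]$, and all $M_k(x_k)$ and $M_k(y_k)$ are invertible. For $l=1$, let $\mathcal T^1=\mathbb C^S\setminus\{0\}$ and call every pair regular.

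**Proposition 4.3.** *In $\mathcal U^l\times\mathcal T^l$, the solutions of $L\,\mathcal A_M(T)\,R=0$ have codimension at least $uv$. The nonregular solutions have codimension at least $uv+1$. Here $\mathcal A_M$ takes values in $\mathbb C^{w\times w}$.*

*Proof.* For $l=1$ and fixed $T$, the equation imposes $uv$ independent linear conditions on $M$.

Let $l\ge2$ and fix $T$. Put $I=I(T)$ and $t=(l-|I|)s$. The map sending $M$ to the matrices $X_k=M_k(x_k)$, $k\in[l]$, and $Y_k=M_k(y_k)$, $k\in I$, is a linear surjection. We may thus count conditions on these matrices. By (4.1), we need only consider chains with $\sum_{B\ \mathrm{gap}}\kappa(X_B)\le t$.

*Tangent type.* Fix the orbit of $X$, which has codimension $\kappa(X)$. By Lemma 4.2, the equation $L\Lambda_X(Y)R=0$ imposes at least $uv-\kappa(X)-t$ conditions on $Y$. The solutions $M$ therefore have codimension at least $uv-t$. By (3.1), $T$ varies in codimension at least $t+1$. The total is at least $uv+1$.

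*Secant type with $I=[l]$.* Both claims follow from Lemma 4.1.

*Secant type with $I\ne[l]$.* Here $t\ge1$. Fix the orbits $O_B$ of the $X_B$, and let $\kappa_0\le t$ be the sum of their codimensions. Consider the set $Z$ of Lemma 4.1, in which $X_B$ and $Y_B$ are independent. Changes of basis at the interior nodes, made separately for $X$ and $Y$, preserve $Z$ and act transitively on $\prod_B(O_B\times O_B)$. The fibers of $Z$ over this product therefore have a common codimension $f$ in the space of $(X_k,Y_k)_{k\in I}$.

Our solutions are the part of $Z$ over the diagonal $X_B=Y_B$. In the space of our matrices they have codimension $\kappa_0+f$. If $\kappa_0=0$, Lemma 4.1 gives $f\ge uv$. If $\kappa_0>0$, some factor in a gap is singular, and Lemma 4.1 gives $2\kappa_0+f\ge uv+1$. In both cases
$$\kappa_0+f\ge uv+1-t.$$
By (3.1), $T$ varies in codimension at least $t$, which completes the proof. ∎

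**Theorem 4.4 (Sufficient condition for stability).** *If there is no obstruction at depth $K$, almost every real structure and almost every complex structure of depth $K$ is stable.*

*Proof.* Every nonzero tensor in $\overline\Sigma{}_2^K$ can be written as
$$x_1\otimes\dots\otimes x_a\otimes T\otimes x_{K-b+1}\otimes\dots\otimes x_K,\qquad T\in\mathcal T^l,\quad l=K-a-b\ge1.\tag{4.3}$$
It lies in the kernel exactly when $L\,\mathcal A_{M'}(T)\,R=0$, where $M'=(M_{a+1},\dots,M_{a+l})$ and
$$L=X_0M_1(x_1)\cdots M_a(x_a),\qquad R=M_{K-b+1}(x_{K-b+1})\cdots M_K(x_K)X_{K+1}.$$
The first $a$ matrices lie in some $\mathcal R(e)$. The last $b$ lie in a transposed analogue, indexed by a sequence $e'$. Call $\tau=(a,b,e,e')$ the *type*, and let $p$ and $q$ be the sums of $e$ and $e'$. Then $L$ and $R$ have ranks $u=m-p$ and $v=n-q$.

Let $\mathcal B_\tau$ be the variety of the data $(M_k,[x_k])$, for the $a+b$ outer layers, that have this type. By Lemma 3.2 it is smooth and irreducible, has a real point, and satisfies
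$$\dim\mathcal B_\tau\le(a+b)Sw^2+d_m(a,p)+d_n(b,q).$$
Let $\mathcal I_\tau\subset\mathcal B_\tau\times\mathcal U^l\times\mathbb P\mathcal T^l$ be defined by $L\,\mathcal A_{M'}(T)\,R=0$. Proposition 4.3 gives
$$\dim\mathcal I_\tau\le\dim\mathcal S^K+d_m(a,p)+d_n(b,q)+D_l-1-uv.$$

Suppose $\mathcal I_\tau$ dominates $\mathcal S^K$. Then (2.3) holds. The data of the first $a$ layers must also dominate $\mathcal S^a$, so $d_m(a,p)\ge0$. Likewise $d_n(b,q)\ge0$. We have proved that
$$\mathcal I_\tau\text{ dominates }\mathcal S^K\ \Longrightarrow\ (a,b,p,q)\text{ is an obstruction.}\tag{4.4}$$

Outside a proper algebraic subset of $\mathcal S^K$, every block of $l$ consecutive layers lies in $\mathcal U^l$, for every $l$. Every unstable structure outside that subset is then in the image of one of the finitely many $\mathcal I_\tau$. If there is no obstruction, the unstable structures therefore lie in a proper algebraic subset. That subset and its set of real points are both null sets. Finally, a real structure that is stable over $\mathbb C$ is stable over $\mathbb R$. ∎

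## 5. Necessary condition for stability and identifiability

An obstruction says that a system has at least as many unknowns as equations. In a product of projective spaces this does not guarantee a solution, since Proposition 3.3 requires an inequality for every set of layers. We obtain all these inequalities by an extremal choice.

Among the obstructions at depth $K$, choose one with $a+b$ minimal and, subject to this, with $p+q$ maximal. Put
$$l=K-a-b,\quad u=m-p,\quad v=n-q,\quad g=w-m,\quad g'=w-n,\quad e_*=u+v-w.$$

**Lemma 5.1.** *Suppose $a\ge1$, and let $\varepsilon=\lfloor p/a\rfloor$.*

1. *We have $n\ge2g+3$ and $e_*\ge\varepsilon+1$.*
2. *There is a balanced sequence $e_1,\dots,e_a$ with sum $p$ for which the numbers*
$$G_i=g+e_1+\dots+e_i,\qquad\sigma_i=is-\sum_{k\le i}e_kG_k\qquad(1\le i\le a)$$
*satisfy $\sigma_i\ge0$ for all $i$, and $\sigma_i\le(\varepsilon+1)G_i$ whenever $i=a$ or $e_i<e_{i+1}$.*

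*The symmetric statements hold if $b\ge1$.*

*Proof.* Write $c=c_m(a,p)$, so that $c\le as$. By minimality, $(0,b,0,q)$ is not an obstruction. With (2.1) this gives $mv\ge d_n(b,q)+D_l+2as$. Subtracting (2.3), we get
$$pv>as+c\ge2c\ge2gp+p^2+\max(p,p^2/a).$$
Hence $p\ge1$ and $v>2g+p+\max(1,p/a)$. Since $v\le n$ and $e_*=v-g-p$, the first statement follows.

In particular $u\ge e_*\ge1$, so $p+1\le m$. Replacing $p$ by $p+1$ lowers the left side of (2.3) by $v$. By (2.2), it lowers the right side by $g+p+1+\varepsilon\le v$. Thus (2.3) remains true. Maximality of $p+q$ forces $d_m(a,p+1)<0$, that is,
$$d_m(a,p)\le g+p+\varepsilon.\tag{5.1}$$

Every balanced sequence has $\sigma_a=d_m(a,p)\ge0$. For the nondecreasing one, $i\mapsto\sigma_i$ is concave with $\sigma_0=0$, so all $\sigma_i$ are nonnegative. Among the balanced sequences with all $\sigma_i\ge0$, take the lexicographically largest.

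Suppose $e_i<e_{i+1}$. Then $e_i=\varepsilon$ and $e_{i+1}=\varepsilon+1$. Exchanging these terms lowers $\sigma_i$ by $G_i+\varepsilon+1$ and changes no other $\sigma_j$. By our choice, $\sigma_i\le G_i+\varepsilon$. The same bound holds for $i=a$ by (5.1). Finally $G_i+\varepsilon\le(\varepsilon+1)G_i$, because $G_i\ge1$ whenever $\varepsilon\ge1$. ∎

We now treat the $l$ middle layers as a single factor. Let $N=a+b+1$. Put $s_{a+1}=D_l-1$, and $s_k=s$ for the other $k\in[N]$.

**Lemma 5.2.** *If $N\ge2$, there is a chain $X$ of length $N$ and widths $(m,w,\dots,w,n)$ such that $X_1\cdots X_N=0$ and*
$$\kappa(X_J)\le\sum_{k\in J}s_k\qquad\text{for every interval }J\subset[N].$$

*Proof.* Define $e_1,\dots,e_N$ by listing the sequence of Lemma 5.1, then $e_*$, then the symmetric sequence for $(b,q)$ in reverse order. These numbers are nonnegative and have sum $m+n-w$. Put
$$\alpha_k=e_k+g\,\mathbf 1_{k=1},\qquad\beta_k=e_k+g'\,\mathbf 1_{k=N}.$$
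For each $k\in[N]$, take $\beta_k$ copies of $[1,k]$ and $\alpha_k$ copies of $[k+1,N+1]$. These intervals cover the first node $m$ times, the last node $n$ times and every other node $w$ times. None contains all the nodes, so the associated chain $X$ has product zero. Counting linked pairs gives
$$\kappa(X_J)=\sum_{k'\le k\ \text{in}\ J}\alpha_{k'}\beta_k.$$

Let $\xi(J)=\kappa(X_J)-\sum_Js_k$, with $\xi(\emptyset)=0$. For $i\le a$ we have $\xi([1,i])=-\sigma_i\le0$. Symmetrically, $\xi([i,N])\le0$ for $i\ge a+2$. For the whole chain, the terms with $k'\le a+1\le k$ contribute $(g+p+e_*)(g'+q+e_*)=vu$. Hence
$$\kappa(X)=c_m(a,p)+c_n(b,q)+uv,$$
and (2.3) gives $\xi([1,N])\le0$.

Suppose that $\max\xi>0$, and let $J=[i+1,j]$ be a longest interval attaining the maximum. We claim that $1\le i\le a$ is impossible. Assume that it holds, and put $E=\sum_{k\in J}\beta_k$.

- If $i=a$, then $E\ge e_*\ge\varepsilon+1$.
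- If $i<a$, removing $i+1$ from $J$ does not increase $\xi$, so $e_{i+1}E\ge s$. Adding $i$ strictly decreases $\xi$, so $e_iE<s$. Hence $e_i<e_{i+1}=\varepsilon+1\le E$.

In both cases Lemma 5.1 gives $\sigma_i\le G_iE$. Therefore
$$\xi([1,j])=\xi(J)-\sigma_i+G_iE\ge\xi(J),$$
which contradicts the choice of $J$.

So $J$ begins at $1$ or after $a+1$. By symmetry, it ends at $N$ or before $a+1$. It is thus one of the intervals for which we have already shown $\xi\le0$, a contradiction. ∎

**Theorem 5.3 (Necessary condition).** *Suppose there is an obstruction at depth $K$.*

1. *No complex structure of depth $K$ is stable.*
2. *Almost every complex structure of depth $K$ is nonidentifiable. So is every real structure in some nonempty open set.*
3. *No complex structure of depth $K+1$ is identifiable.*

*Proof.* We prove (1) and (3) together. For (1), let $C=\overline\Sigma{}_2^l$. For (3), fix independent vectors $z,z'\in\mathbb C^S$ and let
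$$C=\{z\otimes T+z'\otimes T':T,T'\in\Sigma_1^l\}\subset\Sigma_2^{l+1},$$
which has dimension $2ls+2$. In both cases $C$ is a closed irreducible cone of dimension at least $D_l$. Given a complex structure, it suffices to find a nonzero tensor in its kernel that is a product of $a$ vectors, an element of $C$, and $b$ vectors.

Let $\mathcal A'$ be the lifting operator of the middle layers. We are done if $\mathcal A'$ vanishes at a nonzero point of $C$, or if some outer $M_k$ is not injective. Otherwise $\mathcal A'$ defines a finite morphism on $\mathbb PC$. Its image $V_{a+1}$ is closed and irreducible, of dimension at least $D_l-1$. This excludes $N=1$, since in that case $mn<D_l$. The images of the outer maps give projective spaces $V_k$ of dimension $s$, for $k\neq a+1$.

Take the chain $X$ of Lemma 5.2. Its factors are nonzero, since $\kappa(X_{\{k\}})\le\dim V_k$ is less than the number of entries of $X_k$. Let $Z$ be the closure of the image of its orbit in the product of projective spaces. By Lemma 5.2 and the description of projections in Section 3.2, Proposition 3.3 applies. A point of $Z\cap\prod V_k$ has product zero and provides the required tensor.

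For (2), return to the notation of Theorem 4.4. By (1), some $\mathcal I_\tau$ has an irreducible component that dominates $\mathcal S^K$. From now on $l,u,v$ refer to this type $\tau$.

The matrices $L$ and $R$ have constant ranks on $\mathcal B_\tau$. So $\mathcal I_\tau$ is locally defined by $uv$ equations in an irreducible variety, and the component has codimension at most $uv$. By Proposition 4.3, its general point is regular. The regular solutions therefore dominate $\mathcal S^K$.

We parametrize these solutions by a variety $\mathcal W$, dropping the requirement $M'\in\mathcal U^l$. For $l\ge2$, choose successively:

- a point of $\mathcal B_\tau$;
- independent pairs $x_k,y_k$ for the middle layers;
- a matrix $\Phi$ with $L\Phi R=0$ and invertible $X_1,\dots,X_l,Y_1,\dots,Y_{l-1}$, such that the matrix $Y_l$ determined by $\Phi=X_1\cdots X_l-Y_1\cdots Y_l$ is invertible;
- middle maps taking the values $X_k,Y_k$ at $x_k,y_k$.

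For $l=1$, choose a point of $\mathcal B_\tau$, a vector $T\ne0$, and a middle map with $LM'(T)R=0$.

Each step is an open subset of an affine bundle. Thus $\mathcal W$ is smooth, irreducible and defined over $\mathbb R$. It has a real point: take $\Phi=0$ and identity matrices, or $M'=0$ if $l=1$. Its real points are consequently Zariski dense.

The morphism $\mathcal W\to\mathcal S^K$ is dominant, and every structure in its image has a nonzero tensor of rank at most two in its kernel. This proves the complex statement. The differential of the morphism is surjective on a dense Zariski open set, hence at some real point. So the image of $\mathcal W(\mathbb R)$ contains a nonempty open set of real structures, for which the kernel tensor has real rank at most two. ∎

Theorems 4.4 and 5.3 together give the announced characterization. **Over either field, almost every structure is stable if and only if almost every structure is identifiable, if and only if there is no obstruction.** Over $\mathbb C$, this is also equivalent to the existence of one stable structure.

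## 6. Application to the choice of depth and width

### 6.1. The threshold

By transposition we may assume $m\le n\le w$. Define
$$\Gamma=\begin{cases}\dfrac{w^2}3-\dfrac{(w-m)^2+(w-n)^2}2&\text{if }w\le\frac32m,\\[2mm]\dfrac{mn}2-\dfrac12\Big(n+\dfrac m2-w\Big)^2&\text{if }\frac32m\le w\le n+\frac m2,\\[2mm]\dfrac{mn}2&\text{if }w\ge n+\frac m2.\end{cases}$$

**Theorem 6.1 (Location of the threshold).** *There is no obstruction if $Ks+1\le\Gamma$. There is one if $Ks\ge\Gamma+3w\sqrt s+5s$.*

*Proof.* Consider the convex function
$$\phi(p,q)=(w-m)p+\frac{p^2}2+(w-n)q+\frac{q^2}2+\frac{(m-p)(n-q)}2$$
for real $0\le p\le m$ and $0\le q\le n$. In the three cases above, the first order conditions hold when $(m-p,n-q)$ equals $(2w/3,2w/3)$, $(m,w-m/2)$ and $(m,n)$ respectively. Substitution gives $\min\phi=\Gamma$.

For an obstruction, write $c=c_m(a,p)\le as$ and $c'=c_n(b,q)\le bs$. By (2.1) and (2.3),
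$$(m-p)(n-q)<2Ks+2-(as+c)-(bs+c')\le2Ks+2-2c-2c'.$$
Thus $Ks+1>\phi(p,q)\ge\Gamma$, which proves the first claim.

For the second, round a minimizer down to integers $p,q$. Then $\phi(p,q)\le\Gamma+w$. Put
$$a=\Big\lceil\frac{(w-m)p+p^2/2+p\sqrt s}{s}\Big\rceil,\qquad l=\max\Big(3,\Big\lceil\frac{(m-p)(n-q)}{2s}\Big\rceil\Big),$$
and define $b$ symmetrically.

If $p=0$, then $a=0$. Otherwise $a\ge p/\sqrt s$, so a balanced sequence satisfies $\sum e_k^2\le p+p^2/a\le2p\sqrt s$. In both cases $d_m(a,p)\ge0$, and likewise $d_n(b,q)\ge0$. Also $D_l>(m-p)(n-q)$. We thus have an obstruction at depth $a+b+l$, and
$$(a+b+l)s\le\phi(p,q)+2w\sqrt s+5s\le\Gamma+3w\sqrt s+5s.\qquad∎$$

For $m=n=w$ we have $\Gamma=n^2/3$, which proves Informal theorem 1.1. As $n\to\infty$ with $S=o(n^2)$, the largest depth without an obstruction is asymptotic to $n^2/(3(S-1))$.

**Example.** Take $m=n=w=4$, $S=2$ and $K=6$. Almost every structure has $\operatorname{rk}\mathcal A_M=16$. To see this, let three layers span $\langle I,\Delta\rangle$ and the next three span $\langle I,\Pi\rangle$, where $\Delta$ is diagonal with distinct entries and $\Pi$ is a cyclic shift. The products $\Delta^i\Pi^j$, $0\le i,j\le3$, span all $4\times4$ matrices.

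This rank exceeds $2K(S-1)+2=14$, which suffices for a generic lifting operator. Nevertheless $(1,1,1,1)$ is an obstruction, since $9<D_4=10$.

### 6.2. Wider hidden layers

**Corollary 6.2 (Width that restores the generic count).** *Assume $m\le n\le w$ and $w\ge n+m/2-1$. Then almost every structure is stable if and only if $mn\ge D_K$.*

*Proof.* Consider an extremal obstruction. By Lemma 5.1(1), $a\ge1$ implies $2w\le2m+n-3$, and $b\ge1$ implies $2w\le2n+m-3$. Both are excluded. So an obstruction exists exactly when $(0,0,0,0)$ is one. ∎

For $m=n$ and $w=\lambda n$ with $1\le\lambda\le3/2$, we have
$$\Gamma=\Big(\frac12-\frac23\Big(\frac32-\lambda\Big)^2\Big)n^2.$$
By Theorem 6.1, no fixed ratio $\lambda<3/2$ restores the generic count at all depths for large $n$.

### 6.3. Real networks beyond the threshold

Write $w=2^{4i+j}w'$ with $w'$ odd and $0\le j\le3$. The Radon–Hurwitz number of $w$ is $\rho(w)=8i+2^j$. There is a $\rho(w)$-dimensional space of real $w\times w$ matrices whose nonzero elements are all invertible [13].

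**Theorem 6.3.** *If $S\le\rho(w)$ and $mn\ge D_K$, the stable real structures form a nonempty open set.*

*Proof.* We use square factors, as in Section 4. Let $\mathcal N$ be the set of real structures for which $M_k(x)$ is invertible for all $k$ and all real $x\ne0$. It is nonempty by the hypothesis on $S$, and open by compactness.

If the tensor (4.3) is real, its outer vectors can be chosen real. For $M\in\mathcal N$, its type then has $p=q=0$. No quadruple $(a,b,0,0)$ is an obstruction, because
$$(a+b)s+D_{K-a-b}\le D_K\le mn.$$
By (4.4), the corresponding sets $\mathcal I_\tau$ do not dominate $\mathcal S^K$. Hence almost every $M\in\mathcal N$ is stable over $\mathbb R$. ∎

For example, let $S=2$ and let $m=n=w$ be even. Stable complex networks exist only up to depth $(1+o(1))n^2/3$, while stable real networks exist at depth $n^2/2-1$. In particular, the open set of real structures in Theorem 5.3(2) cannot in general be replaced by a set of full measure. We do not determine the largest depth of a specially designed real network.

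## References

[1] S. Abeasis and A. Del Fra, *Degenerations for the representations of an equioriented quiver of type $A_m$*, Boll. Unione Mat. Ital. Suppl. 2 (1980), 157–171.

[2] P. Breiding, F. Gesmundo, M. Michałek and N. Vannieuwenhoven, *Algebraic compressed sensing*, Appl. Comput. Harmon. Anal. 65 (2023), 374–406.

[3] J. Buczyński and J. M. Landsberg, *On the third secant variety*, J. Algebraic Combin. 40 (2014).

[4] F. Castillo, Y. Cid-Ruiz, B. Li, J. Montaño and N. Zhang, *When are multidegrees positive?*, Adv. Math. 374 (2020); arXiv:2005.07808.

[5] O. Debarre, *Théorèmes de connexité pour les produits d'espaces projectifs et les Grassmanniennes*, Amer. J. Math. 118 (1996), 1347–1367.

[6] E. Dufresne and J. Jeffries, *Mapping toric varieties into low dimensional spaces*, arXiv preprint, 2016.

[7] F. Gesmundo, A. Grosdos and A. Uschmajew, *Identifiability through special linear measurements*, arXiv:2505.24328.

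[8] P. Görlach, *Injection dimensions of projective varieties*, arXiv:1905.11306.

[9] M. Kech and F. Krahmer, *Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems*, SIAM J. Appl. Algebra Geom. 1 (2017); arXiv:1603.07316.

[10] J. Koncki and R. Rimányi, *The main reasons for matrices multiplying to zero*, arXiv:2503.13326.

[11] F. Malgouyres and J. Landsberg, *Multilinear compressive sensing and an application to convolutional linear networks*, SIAM J. Math. Data Sci. 1 (2019); arXiv:1703.08044.

[12] S. Pepin Lehalleur and R. Rimányi, *Geometry of the fibers of the multiplication map of deep linear neural networks*, arXiv:2411.19920.

[13] J. Radon, *Lineare Scharen orthogonaler Matrizen*, Abh. Math. Sem. Univ. Hamburg 1 (1922), 1–14.

[14] L. Zheng, E. Riccietti and R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, SIAM J. Math. Data Sci. 5 (2023).
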